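# Large deviations and Green functions of Skew-Detailed-Balance Lifted-Markov processes for lattice spin models: lifting as an optimal control variate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted Markov chains with Skew-Detailed-Balance accelerate the sampling of the Curie-Weiss model, where the magnetization obeys a closed dynamics. For spin models with finite-range interactions, where this closure is lost, we express the large deviations and the Green function of the lifted process exactly in terms of the Detailed-Balance process, in the thermodynamic limit. The whole effect of lifting is to add to the sampled observable the best multiple of one explicit control variate, the imbalance between the rates of the forward and backward moves. For the magnetization in the high-temperature phase, lifting subtracts from the autocorrelation time the susceptibility divided by the bare kinetic coefficient, and nothing else. At the critical point of the two-dimensional Ising model, the speed-up of every slow relaxation mode and of every slow observable tends to one.

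## I. Introduction

A Monte-Carlo algorithm estimates the equilibrium value of an observable $O$ by its time average

$$\mathcal O_T=\frac1T\int_0^T dt\,O(C(t)) \tag{1}$$

along a Markov trajectory. Its quality is measured by the variance of $\mathcal O_T$, which is given by the Green function, and more finely by the large deviations of $\mathcal O_T$. Lifting [1,2] seeks to improve a Detailed-Balance (DB) dynamics by adding a direction $\sigma=\pm$ that persists over many moves. In the Skew-Detailed-Balance (SDB) algorithm of Turitsyn, Chertkov and Vucelja [3], the magnetization can only increase for $\sigma=+$ and only decrease for $\sigma=-$, and $\sigma$ switches as rarely as stationarity permits. For the Curie-Weiss model of $N$ spins, the magnetization then relaxes faster by a factor $N^{1/2}$ at high temperature and $N^{3/4}$ at criticality [3,4].

Monthus [5] computed the large deviations and the Green functions of this mean-field algorithm and compared them with their DB analogs. Like the related results of [6,7], these computations concern one-dimensional motion. On a lattice, the drift of the magnetization involves multi-spin correlations, and the equations do not close. The Ising chain is analyzed in [8], while simulations of the critical two-dimensional Ising model did not reproduce the mean-field acceleration [9,10]. The general theorems available there are inequalities. Irreversibility does not worsen variances and rate functions with respect to the symmetrized dynamics [11,12] (see also [13]), and lifting can gain at most about a square root in the convergence time [1,14].

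The present paper replaces inequalities by identities. Let $F(C)$ be the total DB rate of the forward moves out of $C$ minus the total DB rate of the backward moves, and let $f$ be its local density. Since $F$ has zero equilibrium mean, $O+\lambda F$ estimates the same quantity as $O$. It is a control variate of the kind used in [15,16]. We prove three results.

(i) In any dimension and at any temperature, the scaled cumulant generating functions per site of a local observable $\phi$ satisfy

$$\mu^{SDB}(\phi)=\min_{|\lambda|\le1}\mu^{DB}(\phi+\lambda f).\tag{2}$$

For the minimal switching rates of [3], this holds for all $\phi$ in a fixed ball around zero. It holds for all $\phi$ as soon as a tiny extra switching rate is added.

(ii) In the absence of phase coexistence, the Green function of the lifted process at any positive frequency is that of the DB process with the optimal control variate. When the DB gap stays open, the autocorrelation time of the magnetization is

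$$\tau^{SDB}(M)=\tau^{DB}(M)-\frac{\chi}{2\langle w\rangle}+o(1),\tag{3}$$

where $\chi=\mathrm{Var}(M)/N$ and $\langle w\rangle$ is the mean flip rate.

(iii) For the critical two-dimensional Ising model, the ratio of the SDB and DB spectral gaps tends to $1$. The same is true for every slow eigenvalue and every diverging autocorrelation time.

Several ingredients have known antecedents. Strong antisymmetric drifts are known to project the dynamics on their invariants [17], and a trapping of the driving variable has been found in the lifted TASEP [18]. Lemma 1 uses the one-block argument of hydrodynamic limits [19]. Lemma 2 follows Hörmander's method of solving an equation from the positivity of a commutator [20]. Lemma 3 uses the localization of Knabe [21] with the smooth weights of Gosset and Mozgunov [22]. The frustration-free structure behind it was applied to the reversible Ising dynamics in [23].

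Section II defines the two dynamics, and section III gives the basic operator estimates. Sections IV, V and VI are devoted to the results (i), (ii) and (iii), and section VII concludes. Three appendices contain the longer steps of the proofs.

## II. Reminder on the Detailed-Balance and Skew-Detailed-Balance dynamics on the lattice

### A. Single-spin-flip dynamics with Detailed-Balance

The spins $S_x=\pm1$ live on the torus $(\mathbb Z/L\mathbb Z)^d$ with the sup distance, and $N=L^d$ is large. The configuration $C^x$ is obtained from $C$ by flipping $S_x$. A function $\phi$ is *local of range $r$* if it depends only on the spins within distance $r$ of the origin. Its translates are written $\phi_x$, and $\sum_x\phi_x$ is called an *extensive observable*.

The energy and the flip rates are the translates of two local functions $U$ and $w>0$ of range $r$, with

$$P_{eq}(C)\propto e^{-\beta\sum_xU_x(C)},\qquad P_{eq}(C)\,w_x(C)=P_{eq}(C^x)\,w_x(C^x).\tag{4}$$

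The mean $\langle u\rangle$, the scalar product $\langle u,v\rangle$, the norm and the adjoint $\dagger$ refer to $P_{eq}$. The DB generator acting on observables is $-H$, where

$$H_xu(C)=w_x(C)\,[u(C)-u(C^x)],\qquad H=\sum_xH_x .\tag{5}$$

Each $H_x$ is symmetric and nonnegative. We write $\mathcal E_x(u)=\langle u,H_xu\rangle$ and $\mathcal E(u)=\langle u,Hu\rangle$. A set in subscript denotes a partial sum, as in $H_\Delta=\sum_{x\in\Delta}H_x$.

The positive constants $c,K$ depend only on the model and may change from line to line. Subscripts indicate further dependences. No constant depends on $L$.

Let $\Pi_\Delta$ be the conditional expectation given the spins outside $\Delta$. The rates and the conditional probabilities of the configurations of $\Delta$ are bounded below, so that

$$\|u-\Pi_\Delta u\|^2\le K_{|\Delta|}\,\mathcal E_\Delta(u).\tag{6}$$

### B. Lifted dynamics with Skew-Detailed-Balance

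The moves are oriented by a local function $a$ of range $r$, with $|a_x|\le1$ and $a_x(C^x)=-a_x(C)$. The *magnetization lifting* of [3] is $a_x=-S_x$. Another example is the sign of the energy change. Define

$$f_x=w_xa_x,\qquad F=\sum_xf_x .\tag{7}$$

We assume that $F$ does not vanish identically, since otherwise no switching would be needed. For the magnetization lifting, $F>0$ when all spins are negative.

In the copy $\sigma=\pm1$, the spin $S_x$ flips at rate $w_x(1+\sigma a_x)$, and the variable $\sigma$ switches at rate

$$\Gamma^\sigma=\Gamma-\sigma F,\qquad \Gamma=|F|+\gamma_N,\qquad 0\le\gamma_N=o(N).\tag{8}$$

The choice $\gamma_N=0$ is the *minimal switching* of [3,5]. With our normalization, the two processes perform the same mean number of flips per unit time. The lifted generator of [5] is normalized to one half of ours.

### C. Two block forms of the lifted generator

By Eq. (4), the operator $A_xu(C)=f_x(C)u(C^x)$ is antisymmetric. Set $B_x=A_x-f_x$, that is

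$$B_xu(C)=f_x(C)\,[u(C^x)-u(C)].$$

The sums over $x$ satisfy

$$B=A-F,\qquad B^\dagger=-B-2F,\qquad [B,B^\dagger]=-2[A,F],\qquad \langle Bu\rangle=-2\langle F,u\rangle .\tag{9}$$

In particular $\langle F\rangle=0$. The same identities hold for the partial sums over a set $\Delta$ when the spins outside $\Delta$ are fixed.

The lifted generator acts on $g(C,\sigma)$ as

$$(\mathcal Lg)(\cdot,\sigma)=(-H+\sigma A-\Gamma)\,g(\cdot,\sigma)+\Gamma^\sigma g(\cdot,-\sigma).\tag{10}$$

In the components $(u,v)$ of $g=u(C)+\sigma v(C)$, this becomes

$$-\mathcal L=\begin{pmatrix}H&B^\dagger\\-B&H'\end{pmatrix},\qquad H'=H+2\Gamma .\tag{11}$$

Both $\mathcal L$ and its adjoint annihilate $(1,0)$, so $P_{eq}(C)/2$ is stationary. The kernel of the symmetric part consists of the constants only, so the process is irreducible.

### D. Scaled cumulant generating functions, Green functions and relaxation spectra

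For $O=\sum_x\phi_x$ and for either dynamics, define

$$\mu_N(\phi)=\frac1N\lim_{T\to\infty}\frac1T\ln\mathbb E\,e^{T\mathcal O_T}.\tag{12}$$

Then $N\mu_N$ is the Perron-Frobenius eigenvalue of $-H+O$ or of $\mathcal L+O$, and its Legendre transforms are the rate functions [24].

For any centered function $O(C)$ and any $z\ge0$, define in the steady state

$$G_z(O)=\int_0^\infty dt\,e^{-zt}\,\mathbb E[O(C(0))\,O(C(t))],\qquad \tau(O)=\frac{G_0(O)}{\|O\|^2}.\tag{13}$$

Observables are always centered in $G_z$ and $\tau$. The variance of Eq. (1) behaves as $2G_0(O)/T$. One has $G^{DB}_z(O)=\langle O,(z+H)^{-1}O\rangle$. Eliminating $v$ in Eq. (11) replaces $z+H$ by the symmetric operator $z+H+B^\dagger(z+H')^{-1}B$, so that

$$G^{SDB}_z(O)=\sup_u\Big[2\langle O,u\rangle-\langle u,(z+H)u\rangle-\langle Bu,(z+H')^{-1}Bu\rangle\Big].\tag{14}$$

In particular $G_z^{SDB}\le G_z^{DB}$.

Finally, $\zeta_n^{DB}$ and $\zeta_n^{SDB}$ denote the eigenvalues of $H$ and of $-\mathcal L$, with multiplicities, ordered by increasing real part from $\zeta_0=0$.

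## III. Positivity of the commutator $[B,B^\dagger]$ for finite-range models

### A. Operator inequalities

The operators $H_x,B_x,B_x^\dagger$ are bounded, and any two of them commute when their sites are more than $r$ apart. Moreover $\|H_xu\|^2+\|B_xu\|^2\le K\mathcal E_x(u)$. Since $[B,H]=\sum_{|x-y|\le r}(B_xH_y-H_yB_x)$, the Cauchy-Schwarz inequality gives

$$\|Bu\|^2+\|[B,H]u\|^2\le KN\,\mathcal E(u),\qquad \|[B,B^\dagger]\|\le KN.\tag{15}$$

The following lower bound is proved in Appendix A.

**Lemma 1.** *There are constants $\kappa,K_1,\ell_0>0$ such that, if $X$ is the torus or a cube in it, of side at least $\ell_0$, then*

$$[B_X,B_X^\dagger]\ \ge\ \kappa|X|-K_1H_X .\tag{16}$$

On the torus it has three consequences:

$$cN\le\langle F^2\rangle\le KN,\qquad BB^\dagger+H\ge cN,\qquad H'\ge\delta,\tag{17}$$

where $\delta>0$ does not depend on $L$. The first follows from $\langle1,[B,B^\dagger]1\rangle=4\langle F^2\rangle$, and the second from $BB^\dagger\ge[B,B^\dagger]$. For the third, use Eqs. (9), (15) and $F^2\le KN\Gamma$:

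$$cN\|v\|^2\le\|Bv+2Fv\|^2+\mathcal E(v)\le KN\,\langle v,H'v\rangle .$$

### B. Correction of a test function

The last term of Eq. (14) penalizes $Bu$. The next lemma removes this penalty at a cost controlled by

$$b(u)=\|Bu\|^2/N .$$

**Lemma 2.** *For any $u$, define $\omega=(BB^\dagger+H)^{-1}Bu$ and $\tilde u=u-B^\dagger\omega$. Then*

$$B\tilde u=H\omega,\qquad \|u-\tilde u\|^2+\mathcal E(\omega)\le Kb(u),\qquad \sqrt{\mathcal E(\tilde u)}\le\sqrt{\mathcal E(u)}+K\sqrt{b(u)} .\tag{18}$$

*Proof.* The identity is the definition of $\omega$. By Eq. (17),

$$cN\|\omega\|^2\le\|B^\dagger\omega\|^2+\mathcal E(\omega)=\langle\omega,Bu\rangle\le\|\omega\|\sqrt{Nb(u)} .$$

This gives $N\|\omega\|^2\le Kb(u)$ and the second statement. Next,

$$\mathcal E(\tilde u)-\langle H\tilde u,u\rangle=-\langle BH\tilde u,\omega\rangle=-\|H\omega\|^2-\langle[B,H]\tilde u,\omega\rangle\le K\sqrt{\mathcal E(\tilde u)\,b(u)}$$

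by Eq. (15). Since $\langle H\tilde u,u\rangle\le\sqrt{\mathcal E(\tilde u)\mathcal E(u)}$, the third statement follows. ∎

For $z\ge0$, the penalty of $\tilde u$ in Eq. (14) is therefore

$$\langle H\omega,(z+H')^{-1}H\omega\rangle=\sup_v\big[2\langle H\omega,v\rangle-\langle v,(z+H')v\rangle\big]\le\mathcal E(\omega).\tag{19}$$

## IV. Large deviations of the lifted process in the thermodynamic limit

### A. Scaled cumulant generating function

**Theorem 1.** *For every local $\phi$, the limit $\mu^{DB}(\phi)=\lim_{L\to\infty}\mu_N^{DB}(\phi)$ exists, and*

$$\limsup_{L\to\infty}\mu_N^{SDB}(\phi)\le\min_{|\lambda|\le1}\mu^{DB}(\phi+\lambda f).\tag{20}$$

*The limit $\mu^{SDB}(\phi)=\lim_{L\to\infty}\mu_N^{SDB}(\phi)$ exists and equals the right-hand side in each of the following cases.*

*(i) The extra switching rate satisfies $\gamma_N\ge e^{-o(N)}$, and $\phi$ is arbitrary.*

*(ii) The rate $\gamma_N$ is arbitrary in Eq. (8), for instance zero, and $\|\phi\|_\infty\le h_0$. Here $h_0>0$ depends only on the model, and not on the range of $\phi$. In this case the minimum may equally be taken over all real $\lambda$.*

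No mixing assumption is made, so that critical points and phase coexistence are included. The bound (20) is proved in subsection C. The existence of $\mu^{DB}$ and the lower bound are proved in Appendix B.

### B. Rate functions at Level 2 and at Level 1

The Level 2 concerns the empirical distribution averaged over time and over translations. Its rate function per site, for a translation-invariant measure $\rho$, is the Legendre transform $i_2(\rho)=\sup_\phi[\rho(\phi)-\mu(\phi)]$. In case (i), the change of variable $\phi\to\phi+\lambda f$ gives

$$i_2^{SDB}(\rho)=i_2^{DB}(\rho)+|\rho(f)| .\tag{21}$$

Lifting thus adds a cost in a single direction of the infinite-dimensional space of empirical measures. In the Curie-Weiss model, this direction is the only one available to the magnetization. The last term of Eq. (21) then corresponds to the term $N|V'(m)|/2$ in the Level 2 rate function of [5], where $V$ is the mean-field potential.

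At Level 1, let $\|\phi\|_\infty\le1$. The joint DB rate function per site for the time averages of $O/N$ and $F/N$ is

$$i_1^{DB}(\alpha,\alpha')=\sup_{k,\lambda}\big[k\alpha+\lambda\alpha'-\mu^{DB}(k\phi+\lambda f)\big].$$

Suppose that the maximum of $k\alpha-\mu^{SDB}(k\phi)$ over $|k|\le h_0$ is not attained at $k=\pm h_0$. By case (ii) and concavity in $k$, the SDB rate function per site at $\alpha$ converges to

$$i_1^{SDB}(\alpha)=i_1^{DB}(\alpha,0).\tag{22}$$

The lifted process therefore fluctuates like the DB process constrained to keep the time average of $F/N$ at zero. Equivalently, its rate function is the supremum over $\lambda$ of the DB rate functions of the estimators $O+\lambda F$.

### C. Upper bound via a similarity transformation

Fix $\theta_0>0$, and let $\theta(C)$ be $F(C)/\sqrt N$ truncated to $[-\theta_0,\theta_0]$. Consider the matrix $e^{\sigma\theta}(\mathcal L+O)e^{-\sigma\theta}$, with $\mathcal L$ written as in Eq. (10).

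A flip changes $\theta$ by at most $K/\sqrt N$. The transformation therefore changes the diagonal blocks by an operator of norm at most $K\sqrt N$.

The off-diagonal blocks become multiplications by $\Gamma^\sigma e^{2\sigma\theta}$. Since $|F|-\sigma F$ vanishes unless $\sigma F<0$,

$$\Gamma^\sigma e^{2\sigma\theta}\le2|F|e^{-2|\theta|}+\gamma_Ne^{2\theta_0}\le\sqrt N+KNe^{-2\theta_0}+\gamma_Ne^{2\theta_0}.$$

A real eigenvalue is at most the maximum of the quadratic form on unit vectors. The antisymmetric term $\sigma A$ does not contribute to this form, and $-\Gamma\le\lambda F$ for $|\lambda|\le1$. Hence

$$\mu_N^{SDB}(\phi)\le\mu_N^{DB}(\phi+\lambda f)+\frac K{\sqrt N}+Ke^{-2\theta_0}+\frac{\gamma_N}Ne^{2\theta_0}.$$

Letting $L\to\infty$ and then $\theta_0\to\infty$ proves Eq. (20). ∎

## V. Green function of the lifted process in the thermodynamic limit

### A. Equivalence with the optimal control variate

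We call the model *self-averaging* if $\mathrm{Var}(O)=o(N^2)$ for every extensive observable. This holds whenever the infinite-volume Gibbs measure is unique, even at a critical point. Indeed, that measure is ergodic and is the local limit of $P_{eq}$, and the variance of an average over the torus is at most that of the average over a fixed cube.

**Theorem 2.** *Suppose that the model is self-averaging. For every extensive observable $O$ and every fixed $z>0$,*

$$G_z^{SDB}(O)=\min_{\lambda\in\mathbb R}G_z^{DB}(O+\lambda F)+o(N).\tag{23}$$

*If the gap $\zeta_1^{DB}$ is bounded below uniformly in $L$, then Eq. (23) also holds for $z=0$.*

*Proof.* A uniform gap implies self-averaging, because $\mathcal E(O)\le K_\phi N$. In both cases $z+\zeta_1^{DB}$ is bounded below. In this proof, constants may depend on this lower bound, on $z$ and on $\phi$.

Let $\mathcal R=(z+H)^{-1}$ on centered functions. The minimizer in Eq. (23) is

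$$\lambda_*=-\frac{\langle F,\mathcal RO\rangle}{\langle F,\mathcal RF\rangle}.$$

It is bounded, because Eqs. (9), (15) and (17) give

$$|\langle F,\mathcal RO\rangle|\le K\sqrt{N\mathcal E(\mathcal RO)}\le KN,\qquad \langle F,\mathcal RF\rangle\ge\frac{\langle F^2\rangle^2}{z\langle F^2\rangle+\mathcal E(F)}\ge cN.\tag{24}$$

Set $O_*=O+\lambda_*F$.

*Upper bound.* For any $v$, the penalty in Eq. (14) is at least $2\langle Bu,v\rangle-\langle v,(z+H')v\rangle$. Choose the constant $v=\lambda_*/2$ and use Eq. (9):

$$G_z^{SDB}(O)\le G_z^{DB}(O_*)+\tfrac14\lambda_*^2\,(z+2\langle\Gamma\rangle).$$

The last term is $o(N)$, since $\langle\Gamma\rangle\le K\sqrt N+\gamma_N$.

*Choice of a test function.* Let $u=\mathcal RO_*$. The spectral theorem gives $\mathcal E(u)+\|Hu\|^2\le K\mathcal E(O_*)\le KN$. The choice of $\lambda_*$ means that $\langle F,u\rangle=0$, so that $\langle Bu\rangle=0$. We claim that

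$$b(u)=\mathrm{Var}(Bu)/N=o(N).\tag{25}$$

Write $Bu=\int_0^\infty dt\,e^{-zt}Be^{-tH}O_*$. By Eq. (15), $\|Be^{-tH}O_*\|\le KNe^{-t\zeta_1^{DB}}$. By dominated convergence, it suffices to show that $\mathrm{Var}(Be^{-tH}O_*)=o(N^2)$ for each fixed $t$.

Let $q_y=e^{-tH}(\phi_y+\lambda_*f_y)$. The standard bound on the propagation of influences for finite-range rates ([25], Theorem I.3.9) gives

$$|q_y(C^x)-q_y(C)|\le Ke^{Kt-|x-y|}.$$

Now $Be^{-tH}O_*$ is the sum of the translates of $\sum_yB_0q_y$, which is bounded uniformly in $L$. In this function, drop the terms with $|y|>R/2$ and replace the spins beyond distance $R$ by $+1$. The error in sup norm tends to zero as $R\to\infty$, uniformly in $L$. What remains is a combination, with bounded coefficients, of finitely many fixed local functions. Self-averaging applies to each of them, and Eq. (25) follows.

*Lower bound.* Apply Lemma 2 to $u$ and set $\eta=u-\tilde u$. By Eqs. (18) and (25), $\|\eta\|^2+\mathcal E(\omega)=o(N)$, and

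$$\mathcal E(\eta)=\mathcal E(\tilde u)-\mathcal E(u)+2\langle Hu,\eta\rangle\le o(N).$$

Since $\langle B\tilde u\rangle=\langle H\omega\rangle=0$, one has $\langle O,\tilde u\rangle=\langle O_*,\tilde u\rangle=\langle(z+H)u,\tilde u\rangle$. Inserting $\tilde u$ into Eq. (14) and using Eq. (19) gives

$$G_z^{SDB}(O)\ge G_z^{DB}(O_*)-\langle\eta,(z+H)\eta\rangle-\mathcal E(\omega)=G_z^{DB}(O_*)-o(N).\qquad∎$$

### B. Application to the magnetization

For the magnetization lifting and $M=\sum_xS_x$, one has

$$HM=-2F,\qquad \mathcal E(M)=ND_0,\qquad D_0=2\langle w\rangle ,\tag{26}$$

where $D_0$ is the bare kinetic coefficient. For either dynamics, the kinetic coefficient at frequency $z$ is

$$D(z)=\frac zN\big[\mathrm{Var}(M)-zG_z(M)\big].$$

Eq. (26) gives $\langle F,\mathcal RM\rangle=-ND^{DB}(z)/(2z)$ and $\langle F,\mathcal RF\rangle=N[D_0-D^{DB}(z)]/4$. The difference $D_0-D^{DB}(z)$ is bounded below by Eq. (24). So is $D^{DB}(z)$, because $\langle M,H\mathcal RM\rangle\ge\mathcal E(M)^2/(z\mathcal E(M)+4\langle F^2\rangle)$. Theorem 2 therefore becomes

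$$\frac1{D^{SDB}(z)}=\frac1{D^{DB}(z)}-\frac1{D_0}+o(1).\tag{27}$$

At every frequency, lifting removes the bare friction $1/D_0$. The friction due to the coupling with all other degrees of freedom is left intact.

For $z=0$, the minimum in Eq. (23) equals $G_0^{DB}(M)-\mathrm{Var}(M)^2/\mathcal E(M)$. Dividing by $\mathrm{Var}(M)\ge\mathcal E(M)^2/\|HM\|^2\ge cN$ yields Eq. (3). For the nearest-neighbor ferromagnet, the required uniform gap holds for all $\beta<\beta_c$ [26].

The subtracted time $\chi/D_0$ is the classical variational lower bound on $\tau^{DB}(M)$ [27], which is attained when the correlation of $M$ is a single exponential. This happens to leading order in the high-temperature Curie-Weiss model, and exactly in the zero-field Ising chain with heat-bath rates. Large gains in these two models are thus consistent with an exact cancellation in Eq. (3).

## VI. Slow modes of the critical two-dimensional Ising model

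### A. Absence of any asymptotic gain

Theorem 2 concerns fixed frequencies, while the slowest frequencies at a critical point vanish with the size. In this section we consider the magnetization lifting and study these slow modes directly.

Let $\chi(R)$ be the supremum of the conditional variance of $\sum_{x\in\Delta}\psi(x)S_x$, where $\Delta$ is a cube of side $R$. The supremum runs over the spins outside $\Delta$ and over the weights $\psi\ge0$ with $\sum_x\psi(x)^2=1$.

**Theorem 3.** *Suppose that $\liminf_{R\to\infty}\chi(R)/R^2=0$. Then the following holds as $L\to\infty$.*

*(i) For any indices $n=n(L)\ge1$ with $\zeta_n^{DB}\to0$, the eigenvalue $\zeta_n^{SDB}$ is real for large $L$, and $\zeta_n^{SDB}/\zeta_n^{DB}\to1$.*

*(ii) For any functions $O_L$, local or not, with $\tau^{DB}(O_L)\to\infty$, one has $\tau^{SDB}(O_L)/\tau^{DB}(O_L)\to1$.*

*The hypothesis holds for the nearest-neighbor Ising ferromagnet in $d=2$ at $\beta=\beta_c$. There, for any choice of the local DB rates $w$,*

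$$\frac{\zeta_1^{SDB}}{\zeta_1^{DB}}\longrightarrow1,\qquad\frac{\tau^{SDB}(M)}{\tau^{DB}(M)}\longrightarrow1 .\tag{28}$$

Let us first check the last assertion. Ding, Song and Sun [28] proved that, for ferromagnetic pair couplings on a finite graph, the covariance of two spins in arbitrary external fields is at most their correlation in zero field. Boundary conditions act as such fields. By the Griffiths inequalities, the zero-field correlation in $\Delta$ is at most the infinite-volume one, which is at most $K(1+|x-y|)^{-1/4}$ at $\beta_c$ [29]. Hence $\chi(R)\le KR^{7/4}$. Moreover, $\tau^{DB}(M)$ and $1/\zeta_1^{DB}$ are both at least $\mathrm{Var}(M)/\mathcal E(M)$, which diverges with the susceptibility. So Eq. (28) follows from (i) and (ii).

### B. Slow functions are almost annihilated by $B$

**Lemma 3.** *Let $u$ be a combination of eigenvectors of $H$ with eigenvalues at most $\zeta\le1$. For every $R$ and all large $L$,*

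$$b(u)\le\Big[\chi(R)\Big(\zeta+\frac K{R^2}\Big)+\frac{K_R}{\sqrt N}\Big]\mathcal E(u).\tag{29}$$

*Proof.* Let $\psi\ge0$ be a tent function supported in a cube of side $R$, with

$$\sum_x\psi(x)^2=1,\qquad\sum_x[\psi(x+y)-\psi(x)]^2\le\frac{K|y|^2}{R^2}.$$

Let $\psi_j$ be its $N$ translates, $\Delta_j$ the corresponding cubes, and $\Pi_j=\Pi_{\Delta_j}$. Define

$$H^{(j)}=\sum_x\psi_j(x)H_x,\qquad M^{(j)}=\sum_x\psi_j(x)S_x,\qquad B^{(j)}=\sum_x\psi_j(x)^2B_x ,$$

so that $B=\sum_jB^{(j)}$.

*First step: localization of $\|Hu\|^2$.* Let $m_{xy}=\sum_j\psi_j(x)\psi_j(y)$, so that $0\le1-m_{xy}\le K|x-y|^2/R^2$. For $|x-y|>r$, the nonnegative operators $H_x$ and $H_y$ commute, and thus $\langle H_xu,H_yu\rangle\ge0$. Therefore

$$\sum_j\|H^{(j)}u\|^2=\|Hu\|^2-\sum_{x,y}(1-m_{xy})\langle H_xu,H_yu\rangle\le\Big(\zeta+\frac K{R^2}\Big)\mathcal E(u).\tag{30}$$

*Second step: integration by parts in each cube.* One has $H_xS_y=-2f_x\delta_{xy}$ and $B_x^\dagger1=-2f_x$, so that $B^{(j)\dagger}1=H^{(j)}M^{(j)}$. Let $g=Bu$. The functions $\Pi_jg$ and $\Pi_jM^{(j)}$ do not depend on the spins of $\Delta_j$, and hence

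$$\langle\Pi_jg,B^{(j)}u\rangle=\big\langle(\Pi_jg)\,(M^{(j)}-\Pi_jM^{(j)}),\,H^{(j)}u\big\rangle\le\sqrt{\chi(R)}\,\|g\|\,\|H^{(j)}u\|.\tag{31}$$

*Third step: the remainder.* By Eq. (15) and $\mathcal E(Hu)\le\mathcal E(u)$,

$$\mathcal E(g)=\langle Bu,BHu\rangle-\langle Bu,[B,H]u\rangle\le KN\mathcal E(u).$$

Eq. (6) then gives

$$\sum_j\langle g-\Pi_jg,B^{(j)}u\rangle\le K_R\sqrt{\mathcal E(g)\mathcal E(u)}\le K_R\sqrt N\,\mathcal E(u).\tag{32}$$

Since $\|g\|^2=\sum_j\langle g,B^{(j)}u\rangle$, Eqs. (30)–(32) yield

$$\|g\|^2\le\|g\|\sqrt{N\chi(R)(\zeta+K/R^2)\,\mathcal E(u)}+K_R\sqrt N\,\mathcal E(u).$$

An inequality $s^2\le ps+q$ implies $s^2\le p^2+2q$, which proves Eq. (29). ∎

### C. Proof of Theorem 3

Fix $0<\epsilon<1/2$. The bracket in Eq. (29) can be made arbitrarily small by choosing first $R$, then $\zeta$, and then $L$ large. By Lemma 2, we can thus arrange that every $u$ as in Lemma 3 satisfies

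$$\mathcal E(\tilde u)+2\mathcal E(\omega)\le(1+\epsilon)\,\mathcal E(u),\qquad\|u-\tilde u\|^2\le\epsilon^2\mathcal E(u)\le\epsilon^2\|u\|^2.\tag{33}$$

*Proof of (ii).* Let $u$ be the projection of $H^{-1}O$ on the eigenvalues at most $\zeta$. Then

$$\langle O,u\rangle=\mathcal E(u)\ge G_0^{DB}(O)-\|O\|^2/\zeta .$$

Inserting $\tilde u$ into Eq. (14) and using Eqs. (19) and (33) gives

$$G_0^{SDB}(O)\ge2\mathcal E(u)-2\epsilon\|O\|\sqrt{\mathcal E(u)}-(1+\epsilon)\mathcal E(u)\ge(1-2\epsilon)\mathcal E(u)-\|O\|^2 .$$

Consequently

$$(1-2\epsilon)\,\tau^{DB}(O)-1-\frac1\zeta\le\tau^{SDB}(O)\le\tau^{DB}(O),$$

and (ii) follows.

*Proof of (i).* For real $z<\delta/2$, consider the symmetric operator

$$\mathcal S(z)=H-z+B^\dagger(H'-z)^{-1}B .\tag{34}$$

Appendix C shows that the eigenvalues of $-\mathcal L$ with real part at most $z$ are real, and that their number equals the number of nonpositive eigenvalues of $\mathcal S(z)$.

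Take $z=(1+\epsilon)(1-\epsilon)^{-2}\zeta_n^{DB}$. For large $L$, one has $\zeta_n^{DB}\le\zeta$ and $z<\delta/2$. Then $H'-z\ge H'/2\ge H/2$, and the argument of Eq. (19) gives $\langle B\tilde u,(H'-z)^{-1}B\tilde u\rangle\le2\mathcal E(\omega)$. For $u$ in the span of the first $n+1$ eigenvectors of $H$, Eq. (33) gives

$$\langle\tilde u,\mathcal S(z)\tilde u\rangle\le(1+\epsilon)\,\zeta_n^{DB}\|u\|^2-z(1-\epsilon)^2\|u\|^2=0 .$$

The map $u\mapsto\tilde u$ is linear, and it is injective on this span by Eq. (33). So $\mathcal S(z)$ has at least $n+1$ nonpositive eigenvalues, and $\zeta_n^{SDB}$ is real and at most $z$.

Conversely, $\mathcal S(\zeta_n^{SDB})$ has at least $n+1$ nonpositive eigenvalues and dominates $H-\zeta_n^{SDB}$. Hence $\zeta_n^{DB}\le\zeta_n^{SDB}$. Since $\epsilon$ is arbitrary, (i) follows. ∎

## VII. Conclusion

For finite-range spin models, the comparison between Skew-Detailed-Balance and Detailed-Balance has an exact answer, although neither dynamics is solvable. For extensive observables, the lifted process performs like the reversible one equipped with the control variate $F$, whose coefficient it tunes by itself. This is very effective when $F$ is essentially a function of the slow variable, as in the Curie-Weiss model. At the critical point of the two-dimensional Ising model, the slow modes decouple from the drive, and the gain disappears asymptotically.

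Two questions remain open. For strictly minimal switching and $\|\phi\|_\infty>h_0$, we have proved only the upper bound (20). For the critical three-dimensional Ising model, Theorem 3 is conditional on its hypothesis, which would follow from the expected positivity of the anomalous dimension.

## Appendix A: Proof of Lemma 1

### 1. First step: the conditional variance of $F$ is extensive

The function $\xi_x=F-\Pi_{\{x\}}F$ is the translate of a fixed local function of range $2r$. It is not zero, since otherwise $F$ would be constant, and hence equal to $\langle F\rangle=0$.

Let $\Delta$ be a box with sufficiently large sides. Choose $Y\subset\Delta$ with $|Y|\ge c|\Delta|$, whose sites are more than $2r$ away from each other and from the complement of $\Delta$. Each $U_y$ and each $f_y$ involves at most one spin of $Y$. Given all the spins outside $Y$, those of $Y$ are therefore independent, and

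$$F_\Delta=\sum_{x\in Y}\xi_x+(\text{a function of the spins outside }Y).\tag{35}$$

Every pattern within distance $2r$ of a site of $Y$ has probability at least $c$, given the spins outside $\Delta$. Thus

$$4\,\Pi_\Delta(F_\Delta^2)\ge4\sum_{x\in Y}\Pi_\Delta(\xi_x^2)\ge3\kappa|\Delta|,\tag{36}$$

with $\kappa>0$ independent of $\Delta$ and of the spins outside it.

### 2. Second step: replacement of the commutator by its local average

Partition $X$ into boxes $\Delta$ with sides between $\ell_0$ and $2\ell_0$, and set $T_\Delta=[B_\Delta,B_\Delta^\dagger]$. Only pairs of sites within distance $r$ contribute to the commutator, so that

$$\Big\|[B_X,B_X^\dagger]-\sum_\Delta T_\Delta\Big\|\le\frac{K|X|}{\ell_0}.$$

Fix $\ell_0$ large enough for Eq. (36) to hold and for this error to be at most $\kappa|X|$.

The operator $T_\Delta$ commutes with multiplication by functions of the spins outside $\Delta$. Hence $\Pi_\Delta T_\Delta\Pi_\Delta=t_\Delta\Pi_\Delta$, where

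$$t_\Delta=\Pi_\Delta(B_\Delta B_\Delta^\dagger1)=\Pi_\Delta\big[(B_\Delta^\dagger1)^2\big]=4\,\Pi_\Delta(F_\Delta^2).$$

The operator $T_\Delta-t_\Delta$ is bounded, and its quadratic form vanishes on the range of $\Pi_\Delta$. With Eqs. (36) and (6), this gives

$$\langle v,T_\Delta v\rangle\ge3\kappa|\Delta|\,\|v\|^2-K\|v\|\,\|v-\Pi_\Delta v\|\ge2\kappa|\Delta|\,\|v\|^2-K_1\mathcal E_\Delta(v).$$

Summing over the boxes proves Eq. (16). ∎

## Appendix B: Lower bound in Theorem 1 via a time-periodic strategy

### 1. First step: decomposition into independent cells

Let $r'\ge r$ bound the range of $\phi$. A *cell* is a cube $\Delta$ of side $\ell$ surrounded by a margin of width $r'$. Its volume is $V=(\ell+2r')^d$. Place $n=N/V-o(N)$ disjoint cells in the torus, and freeze to $+1$ all the spins outside the cubes.

Conditionally on the frozen spins, $P_{eq}$ is a product over the cubes. For $x$ in a cell, the functions $\phi_x,f_x,w_x$ depend only on the cube of that cell. On one cell, with the scalar product of the conditional measure, define

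$$\hat O=\sum_{x\in\rm cell}\phi_x-\sum_{x\in\rm margin}w_x,\qquad\hat F=\sum_{x\in\rm cell}f_x,$$

and let $\nu(\lambda)$ be the highest eigenvalue of $-H_\Delta+\hat O+\lambda\hat F$.

Conjugation by $\sqrt{P_{eq}}$ turns $-H+O+\lambda F$ into a sum of bounded, symmetric, finite-range terms, with off-diagonal elements $\sqrt{w_x(C)w_x(C^x)}$. The sum of the $n$ conjugated cell operators differs from it by $K_\phi N/\ell+o(N)$ bounded terms. Hence, uniformly for $|\lambda|\le1$,

$$\limsup_{L\to\infty}\Big|\mu_N^{DB}(\phi+\lambda f)-\frac{\nu(\lambda)}V\Big|\le\frac{K_\phi}\ell .\tag{37}$$

This proves that $\mu^{DB}$ exists, and that $\nu(\lambda)/V\to\mu^{DB}(\phi+\lambda f)$ uniformly as $\ell\to\infty$.

By the Perron-Frobenius theorem, $\nu(\lambda)$ is simple and therefore differentiable. Let $\lambda_*$ minimize it on $[-1,1]$, and let $g>0$ be the corresponding normalized eigenvector. Set $m_0=\langle g,\hat Fg\rangle=\nu'(\lambda_*)$. Minimality gives $m_0=0$ if $|\lambda_*|<1$, and $\lambda_*m_0=-|m_0|$ in all cases. So

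$$\nu(\lambda_*)=\langle g,(-H_\Delta+\hat O)g\rangle-|m_0| .\tag{38}$$

### 2. Second step: two additional properties for small $\phi$

We show that if $\|\phi\|_\infty\le h_0$ and $\ell$ is large, then

$$m_0=0,\qquad\langle g,[A_\Delta,\hat F]g\rangle<0 .\tag{39}$$

First, $\mu^{DB}(\pm f)>0$. To see this, take a set $Y$ of $cN$ sites of the torus at mutual distances larger than $2r$, and define $u>0$ by $u^2=\prod_{x\in Y}(1\pm t\xi_x)$ for small $t>0$. The conditional independence behind Eq. (35) gives

$$\|u\|=1,\qquad\pm\langle u,Fu\rangle=t\sum_{x\in Y}\langle\xi_x^2\rangle\ge ctN .$$

A flip multiplies $u$ by $1+O(t)$, so that $\mathcal E(u)\le Kt^2N$. Thus $\mu^{DB}(\pm f)\ge ct-Kt^2>0$ for small $t$.

Choose $h_0>0$ such that $2h_0<\min_\pm\mu^{DB}(\pm f)$ and $2K_1h_0<\kappa$. Then $\mu^{DB}(\phi\pm f)>h_0\ge\mu^{DB}(\phi)$. By convexity, the minimum of $\mu^{DB}(\phi+\lambda f)$ over all real $\lambda$ lies in $(-1,1)$. By Eq. (37), $|\lambda_*|<1$ for large $\ell$, so that $m_0=0$.

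Testing with the constant function gives $\nu(\lambda_*)\ge-h_0|\Delta|-K_\phi\ell^{d-1}$, since $F_\Delta$ has zero conditional mean. Eq. (38) then yields

$$\langle g,H_\Delta g\rangle\le2h_0|\Delta|+K_\phi\ell^{d-1}.$$

Lemma 1 holds for each value of the spins outside $\Delta$, because its operators do not change them. Moreover $\|[A_\Delta,\hat F-F_\Delta]\|\le K_\phi\ell^{d-1}$. With Eq. (9), we obtain

$$-2\langle g,[A_\Delta,\hat F]g\rangle\ge(\kappa-2K_1h_0)|\Delta|-K_\phi\ell^{d-1}>0$$

for large $\ell$. This proves Eq. (39).

### 3. Third step: reduction to one run between two switches

Let $\mathcal K=-H+A-\Gamma+O$. By Eq. (10), the diagonal blocks of $\mathcal L+O$ are $\mathcal K$ and $\mathcal K^\dagger$.

Set $p_N=\min(1,\gamma_N)$ in case (i) and $p_N=1$ in case (ii), and let $\Omega^\sigma=\{C:\Gamma^\sigma(C)\ge p_N\}$. In case (i), these sets contain every configuration. In case (ii), $\Omega^-\supset\{F\ge1\}$ and $\Omega^+\supset\{F\le-1\}$. For $\epsilon>0$, define

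$$\mathcal T=\mathbf 1_{\Omega^-}\,e^{2\epsilon\mathcal K}\,\mathbf 1_{\Omega^+}.$$

The diagonal elements of $\mathcal L+O$ are at least $-K_\phi N$. Starting from $\Omega^\sigma$ in the copy $\sigma$, the paths with one switch and no flip during a time $1/N$ therefore have weight at least

$$s_N=\frac{p_N\,e^{-K_\phi}}N=e^{-o(N)}.$$

Keep only the paths that run for a time $2\epsilon$ in the copy $+$, switch in this way, run for a time $2\epsilon$ in the copy $-$, and switch back. This shows that the $(+,+)$ block of $e^{(4\epsilon+2/N)(\mathcal L+O)}$ dominates $s_N^2\,\mathcal T\mathcal T^\dagger$ element by element. The spectral radius is monotone on nonnegative matrices, so

$$\Big(4\epsilon+\frac2N\Big)N\mu_N^{SDB}(\phi)\ge2\ln\|\mathcal T\|-o(N).\tag{40}$$

### 4. Fourth step: law of large numbers over the cells

The cell is now fixed, and constants may depend on $\ell$ and $\phi$. Forbidding the flips of the frozen spins can only decrease the elements of $e^{2\epsilon\mathcal K}$. It replaces $\mathcal K$ by

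$$\sum_{\rm cells}\hat{\mathcal K}-\Gamma+o(N),\qquad\hat{\mathcal K}=-H_\Delta+A_\Delta+\hat O,$$

while $F=\sum_{\rm cells}\hat F+o(N)$. The two terms $o(N)$ are constants due to the sites outside the cells.

For small $\epsilon$, the vectors $g_-=e^{-\epsilon\hat{\mathcal K}^\dagger}g$ and $g_+=e^{-\epsilon\hat{\mathcal K}}g$ are positive, and

$$\langle g_-,e^{2\epsilon\hat{\mathcal K}}g_+\rangle=1,\qquad\ln\big(\|g_-\|\,\|g_+\|\big)=-2\epsilon\,\langle g,(-H_\Delta+\hat O)g\rangle+O(\epsilon^2).\tag{41}$$

The off-diagonal elements of $\hat{\mathcal K}$ are nonnegative. The path expansion of the first expression in Eq. (41) therefore defines a probability measure on the trajectories of one cell over $-\epsilon\le t\le\epsilon$. Under this measure, the mean of $\hat F$ at time $t$ is

$$m(t)=\langle g,e^{t\hat{\mathcal K}}\hat Fe^{-t\hat{\mathcal K}}g\rangle=m_0+t\,\langle g,[A_\Delta,\hat F]g\rangle+O(t^2).$$

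The symmetric part of $\hat{\mathcal K}$ drops out of the linear term, because its commutator with $\hat F$ is antisymmetric. In case (ii), Eq. (39) gives $m(-\epsilon)>0>m(\epsilon)$ for small $\epsilon$.

Let the $n$ cells follow independent trajectories with this law. The Feynman-Kac formula gives

$$\|\mathcal T\|\,\big(\|g_-\|\,\|g_+\|\big)^n\ge e^{-o(N)}\;\mathbb E\Big[\mathbf 1_{\Omega^-}(C(-\epsilon))\;e^{-\int_{-\epsilon}^{\epsilon}\Gamma(C(t))\,dt}\;\mathbf 1_{\Omega^+}(C(\epsilon))\Big].\tag{42}$$

By independence, $\mathbb E|F(C(t))-n\,m(t)|=o(N)$ uniformly in $t$. For large $L$, with probability at least $1/2$, both indicators equal one and

$$\int_{-\epsilon}^\epsilon\Gamma(C(t))\,dt\le2\epsilon n\,(|m_0|+K\epsilon)+o(N).$$

Eqs. (38), (41) and (42) now give

$$\ln\|\mathcal T\|\ge2\epsilon n\,[\nu(\lambda_*)-K\epsilon]-o(N).$$

By Eq. (40),

$$\liminf_{L\to\infty}\mu_N^{SDB}(\phi)\ge\frac{\nu(\lambda_*)-K\epsilon}V .$$

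Let $\epsilon\to0$ and then $\ell\to\infty$. By Eq. (37), the right-hand side tends to $\min_{|\lambda|\le1}\mu^{DB}(\phi+\lambda f)$. This completes the proof of Theorem 1. ∎

## Appendix C: Counting the slow eigenvalues of the lifted generator

Let $(u,v)$ be a complex eigenvector of Eq. (11) with eigenvalue $\zeta$. Take the scalar products of its two components with $u$ and $v$. Adding the real parts and subtracting the imaginary parts gives

$$(\mathrm{Re}\,\zeta)\,(\|u\|^2+\|v\|^2)=\mathcal E(u)+\langle v,H'v\rangle\ge\delta\|v\|^2,\qquad(\mathrm{Im}\,\zeta)\,(\|u\|^2-\|v\|^2)=0 .$$

If $\mathrm{Re}\,\zeta<\delta/2$, then $\|v\|<\|u\|$, and therefore $\zeta$ is real.

Such an eigenvalue has no nontrivial Jordan block. Indeed, $J\mathcal L$ is symmetric for $J=\mathrm{diag}(1,-1)$. If an eigenvector $g=(u,v)$ were of the form $(\mathcal L+\zeta)g'$, one would have

$$\|u\|^2-\|v\|^2=\langle g,J(\mathcal L+\zeta)g'\rangle=\langle J(\mathcal L+\zeta)g,g'\rangle=0,$$

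which contradicts $\|v\|<\|u\|$.

For real $z<\delta/2$, the map $u\mapsto(u,v)$ with $v=(H'-z)^{-1}Bu$ identifies the kernel of $\mathcal S(z)$ with the eigenspace of $-\mathcal L$ for the eigenvalue $z$. The symmetric matrix $\mathcal S(z)$ is analytic in $z$. By Rellich's theorem [30], its eigenvalues and normalized eigenvectors can be chosen analytic. Wherever one of these eigenvalues vanishes, its derivative is

$$\langle u,\mathcal S'(z)u\rangle=\|v\|^2-\|u\|^2<0 .$$

Each branch is positive for $z<0$, so it vanishes at most once below $\delta/2$ and is negative afterwards. The number of nonpositive eigenvalues of $\mathcal S(z)$ is therefore the number of eigenvalues of $-\mathcal L$ with real part at most $z$. ∎
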